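# Any Two Fragile Links of a Positive Network Share a Feedback Loop, but Three Need Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness metric $\nu$ is determined by the smallest total perturbation that destabilizes a system. An inclusion-minimal support of such a perturbation, which we call a fragile set, identifies a most vulnerable part of the system. We ask whether this part is always a feedback loop. For stable networks with nonnegative weights and uncertain links, we prove that any two links of a fragile set lie on a common loop. This is best possible: for every $m\ge2$, there is a planar network of treewidth at most three whose unique fragile set has $m$ links, no three of them on a common loop. In networks of treewidth at most two, one loop contains the whole fragile set. We also bound the size of a fragile set in terms of the longest loop alone. Finally, if the cost $\sum_i\delta_i$ is replaced by $\sum_i\delta_i^p$, one loop contains at least a fraction $1-p$ of the fragile set when $0<p<1$, and all of it when $p<1/3$.

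## I. INTRODUCTION

This paper concerns the location of the cheapest destabilizing perturbation in a linear network with uncertain links. Perturbations are measured by the sum of their magnitudes, as in the metric $\nu$ of Kjellqvist and Doyle [1]. The metric is intended for large systems in which a few local failures are more plausible than many coordinated ones.

Kjellson and Tegling [2] recently gave an algorithm for $\nu$ and proposed reading the support of a minimal perturbation as the most fragile part of the system. They proved that this support can be chosen within one strongly connected component of the graph of the magnitude matrix. In their network example, the perturbation is localized much further, to a single loop. It is natural to ask whether this always happens. The component result cannot decide the question, since a strongly connected network with positive weights has a strictly positive magnitude matrix.

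The underlying optimization problem was studied by Elsner and Hadeler [3], whose parametrization of destabilizing perturbations we use. For symmetric matrices, Dasaratha, Golub and Shah [4] showed that optimal supports have diameter at most two, and can be chosen as cliques in the unweighted case. Shifting mass within a minimal support goes back to Motzkin and Straus [5] and, for multilinear forms with nonnegative coefficients, to Frankl and Rödl [6]. Sign conditions at an interior maximum of a quadratic form on the simplex are also classical [7]. We apply these ideas to a nonsymmetric determinant, whose coefficients have both signs. Stability radii with a prescribed sparsity pattern are treated in [8], but in the Frobenius norm.

We first show that, in a nonnegative network, every nonempty subset of a fragile set is covered by an odd number of disjoint loops, each of which meets the subset. For two links this means a common loop. We then construct arbitrarily large fragile sets in which no three links share a loop, using the uncertainty model of the example in [2]. Next, we identify topologies in which one loop does suffice, and we derive dimension reductions for computing $\nu$. Finally, we show that the cost defining $\nu$ lies at a transition. For large fragile sets, the number of links guaranteed to share a loop is linear when $p<1$, two when $p=1$, and one when $p>1$.

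## II. PRELIMINARIES

Let $M\ge0$ be the magnitude matrix of a stable linear time-invariant system, so that $M_{ij}$ is the $\ell_1$ norm of entry $(i,j)$ of its impulse response. The following characterization can be taken as the definition of $\nu=\nu(M)$.

**Theorem 1** ([1]; see [2, Theorem 1]).
$$
\nu^{-1}=\inf\{\mathbf 1^\top\delta:\ \delta\ge0,\ \det(I-\operatorname{diag}(\delta)M)=0\}.\tag{1}
$$

We assume throughout that $\nu>0$, so the infimum is attained. A *fragile set* is the support of a minimizer of (1) that is inclusion-minimal among such supports. If the minimizer is unique, its support is the only fragile set. We write $M_S$ for a principal submatrix, $\mathbf e_v$ for a standard basis vector, and $\circ$ for the elementwise product. Standard Perron–Frobenius theory [9] is used freely.

### A. Networks with uncertain links

A *network* is a finite directed graph with node set $V$ and nominal link weights $w_e\ge0$. Parallel links and self-loops are allowed. Let $W_{ab}$ be the total weight of the links from $a$ to $b$, and assume that $\rho(W)<1$. The links $i=1,\dots,n$ are uncertain. Link $i$ goes from $a_i$ to $b_i$ and has weight $w_i+c_i\delta_i$, where $c_i>0$. The perturbed matrix is
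$$
W(\delta)=W+B\operatorname{diag}(\delta)C,
$$
where $B$ has columns $c_i\mathbf e_{a_i}$ and $C$ has rows $\mathbf e_{b_i}^\top$. The system $z(t+1)=Wz(t)+Bu(t)$ with output $Cz(t)$ has magnitude matrix
$$
M=C(I-W)^{-1}B.
$$
Thus $M_{ij}/c_j$ is the total nominal weight of the walks from $b_i$ to $a_j$. In System 2 of [2], all links are uncertain and $c_i=w_i$.

A *loop* is a directed cycle without repeated nodes. Paths likewise have no repeated nodes. Planarity and treewidth refer to the underlying undirected graph.

Every $M\ge0$ arises from a network. Take $n$ disjoint uncertain links with $w_i=0$ and $c_i=1$, and add a fixed link $b_i\to a_j$ of weight $M_{ij}$ whenever $M_{ij}>0$. The loops of this network correspond to the cycles of the graph of $M$.

Define
$$
\chi(\delta)=\det(I-W(\delta))=\chi(0)\det(I-\operatorname{diag}(\delta)M),
$$
and note that $\chi(0)>0$. We call $\delta\ge0$ *destabilizing* if $\chi(t\delta)=0$ for some $t\in(0,1]$. This is equivalent both to $\rho(W(\delta))\ge1$ and to $\rho(\operatorname{diag}(\delta)M)\ge1$. The minimizers of (1) are the cheapest destabilizing vectors, and both spectral radii equal one there. If $\delta\ge0$ costs no more than a minimizer, then $\rho(W(\delta))\le1$, so all principal minors of $I-W(\delta)$ are nonnegative.

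### B. Loop expansions

Let $x_e$ be the perturbed weight of link $e$. For a subgraph $\mathcal F$, let $x(\mathcal F)$ be the product of its link weights. Let $\chi^{\mathcal F}$ be the principal minor of $I-W(\delta)$ on the nodes outside $\mathcal F$, with the empty minor equal to one. Mason's formulas [10] state that
$$
\chi=\sum_{\mathcal F}(-1)^{|\mathcal F|}x(\mathcal F),\qquad
[(I-W(\delta))^{-1}]_{ab}=\frac1\chi\sum_P x(P)\chi^P.\tag{2}
$$
Here $\mathcal F$ ranges over families of node-disjoint loops, including the empty family, and $|\mathcal F|$ is the number of loops. The second sum is over paths from $a$ to $b$. That formula requires $\chi\ne0$, and we call its value the *gain* from $a$ to $b$.

A *cover* of a set $S$ of links is a family of node-disjoint loops that together contain $S$, each containing at least one link of $S$. Differentiating $\chi$ once in each $\delta_i$, $i\in S$, and collecting the loops that miss $S$, we get
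$$
\partial_S\chi=\Big(\prod_{i\in S}c_i\Big)\sum_{\mathcal F\text{ covers }S}(-1)^{|\mathcal F|}\,\chi^{\mathcal F}\prod_{e\in\mathcal F\setminus S}x_e.\tag{3}
$$

### C. Illustrative example

Consider three nodes in a line, with neighbors joined in both directions by links of weight $x_i=(1+\delta_i)/2$. There are two loops, and $\chi=1-x_1x_2-x_3x_4$. Perturbing all four links equally costs $4(\sqrt2-1)\approx1.66$. Perturbing only one loop costs $2(\sqrt3-1)\approx1.46$. Although $M>0$, Theorem 3 below shows that a fragile set cannot meet both loops, so the second perturbation is optimal.

## III. LOOPS THROUGH A FRAGILE SET

Let $\delta$ be a minimizer with support $T$. The matrix $\operatorname{diag}(\delta_T)M_T$ is irreducible, since otherwise one of its diagonal blocks would give a cheaper destabilizing vector. Let $r>0$ be its right Perron vector. Then
$$
K_{ij}=\delta_iM_{ij}r_j/r_i,\qquad i,j\in T,
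$$
defines an irreducible row-stochastic matrix. For $\xi\in\mathbb R^T$, with all perturbations outside $T$ kept at zero,
$$
\chi(\delta\circ\xi)=\chi(0)\det(I-\operatorname{diag}(\xi)K).\tag{4}
$$
Following [3], we associate with each $y>0$ the perturbation
$$
\hat\delta_i(y)=\delta_i\,\frac{y_i}{(Ky)_i},\qquad i\in T.\tag{5}
$$
It satisfies $\chi(\hat\delta(y))=0$, because $y$ is in the kernel of the corresponding matrix in (4). Comparing $\delta$ with these perturbations gives a sign condition.

**Proposition 2.** *If $T$ is a fragile set, then*
$$
\det(\operatorname{diag}(\theta)-K)<0\qquad\text{for all }\theta\in[0,1]^T\setminus\{\mathbf 1\}.
$$

*Proof.* Suppose that the determinant vanishes at such a $\theta$. Then $Kg=\theta\circ g$ for some real $g\ne0$. For small $|t|$, the perturbation $\hat\delta(\mathbf 1+tg)$ has cost
$$
J(t)=\sum_{i\in T}\delta_i\frac{1+tg_i}{1+t\theta_ig_i}.
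$$
Since $t=0$ minimizes $J$,
$$
0\le J''(0)=-2\sum_{i\in T}\delta_i\theta_i(1-\theta_i)g_i^2.
$$
Hence each $i$ has $g_i=0$ or $\theta_i\in\{0,1\}$. It follows that
$$
\hat\delta(\mathbf 1+tg)=\delta\circ(\mathbf 1+th),\qquad h=(\mathbf 1-\theta)\circ g=g-Kg.
$$
If $h=0$, irreducibility makes $g$ a nonzero constant vector, which forces $\theta=\mathbf 1$. Thus $h\ne0$. Moreover, $J'(0)=0$ gives $\sum_i\delta_ih_i=0$, so $h$ has a negative entry.

The polynomial $t\mapsto\chi(\delta\circ(\mathbf 1+th))$ vanishes near zero and therefore everywhere. The cost is constant along this line. Increasing $t$ until the first coordinate reaches zero produces a minimizer with smaller support, a contradiction.

The determinant therefore has constant sign on the connected set $[0,1]^T\setminus\{\mathbf 1\}$. The largest real root of $\det(tI-K)$ is $1$, and it is simple. Taking $\theta=t\mathbf 1$ with $t$ slightly below one shows that the sign is negative. ∎

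The vertices of the cube in Proposition 2 translate into statements about loops.

**Theorem 3.** *Every nonempty subset of a fragile set has a cover with an odd number of loops. In particular, any two links of a fragile set lie on a common loop.*

*Proof.* Let $T$ be a fragile set with minimizer $\delta$, and let $\emptyset\ne S\subseteq T$. Differentiating (4) in $\xi_i$ replaces row $i$ of the matrix by row $i$ of $-K$. At $\xi=\mathbf 1$, Proposition 2 gives
$$
\Big(\prod_{i\in S}\delta_i\Big)\partial_S\chi(\delta)=\chi(0)\det\big(\operatorname{diag}(\mathbf 1_{T\setminus S})-K\big)<0,
$$
where $\mathbf 1_{T\setminus S}$ is an indicator vector. All minors in (3) are nonnegative, so some cover has $|\mathcal F|$ odd. A cover of two links has at most two loops, and if it is odd it has exactly one. ∎

By the construction in Section II-A, Theorem 3 also applies to an arbitrary magnitude matrix, with the cycles of its graph as loops.

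## IV. FRAGILE SETS WITH NO THREE LINKS ON A LOOP

For three links, Theorem 3 allows either one common loop or three disjoint loops. We now show that the common loop can be absent for all triples at once.

### A. Splitting a link

The construction repeatedly replaces a link by a gadget that behaves almost like two parallel links. The gadget slightly rewards perturbing both links equally, although no path through it uses both.

The gadget has terminals $a,b$ and inner nodes $1,\dots,7$. Let $\varepsilon>0$ be small, put $\tau=1+\varepsilon^2$, and let $\kappa>0$ be a normalizing constant. The links are listed below. The two links with weights $x_1,x_2$ are called *marked*.

| Link | Weight | Link | Weight |
|---|---|---|---|
| $a\to1$ | $1$ | $7\to b$ | $\kappa$ |
| $1\to2$ | $1$ | $1\to7$ | $\varepsilon$ |
| $2\to3$ | $\tau$ | $2\to5$ | $1$ |
| $3\to4$ | $x_1$ | $5\to6$ | $x_2$ |
| $4\to3$ | $\varepsilon\tau$ | $6\to2$ | $\varepsilon^3$ |
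| $4\to7$ | $1$ | $6\to4$ | $1$ |
| $7\to5$ | $\varepsilon$ | | |

There are four loops: $(3,4)$, $(2,5,6)$, $(4,7,5,6)$ and $(2,3,4,7,5,6)$. Their weights are, respectively,
$$
\varepsilon\tau x_1,\qquad \varepsilon^3x_2,\qquad \varepsilon x_2,\qquad \varepsilon^4\tau x_1x_2.
$$
Only the first two are disjoint, and their product cancels the fourth weight in (2). The determinant of the gadget is therefore $1-\varepsilon\tau(x_1+x_2)$.

There are three paths from $1$ to $7$, namely $(1,2,3,4,7)$, $(1,2,5,6,4,7)$ and $(1,7)$. Each contains at most one marked link. Their terms in (2) are
$$
\tau x_1,\qquad x_2,\qquad \varepsilon(1-\varepsilon\tau x_1)(1-\varepsilon^3x_2).
$$
Hence the gain from $a$ to $b$ is
$$
F(x_1,x_2)=\kappa\,\frac{\varepsilon+(1-\varepsilon^4)(x_1+x_2)+\varepsilon^5\tau x_1x_2}{1-\varepsilon\tau(x_1+x_2)}.
$$
The positive coefficient of $x_1x_2$ comes from the two disjoint loops that avoid the path $(1,7)$.

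Choose $\kappa$ so that $F(1,1)=1$. For small $\varepsilon$, the gadget is stable near $x_1=x_2=1$, since its links of positive weight form no loop at $\varepsilon=0$. Expanding $F$ gives
$$
F(1+u+d,\,1+u-d)=1+\lambda u+\alpha u^2-\beta d^2+O(|u|^3+|d|^3),\tag{6}
$$
where $\beta=\kappa\varepsilon^5\tau/(1-2\varepsilon\tau)>0$. As $\varepsilon\to0$, the function $F$ converges with its derivatives to $(x_1+x_2)/2$. Thus $\lambda\to1$ and $\alpha\to0$.

### B. Iterating the construction

Let $H_0$ be a single marked link $a\to b$. Obtain $H_{k+1}$ from $H_k$ by replacing every marked link with a gadget, using a common parameter $\varepsilon_{k+1}$. Then $H_k$ has $2^k$ marked links.

**Proposition 4.** *The parameters can be chosen so that the following hold for every $k$.*

*i) Every path from $a$ to $b$ in $H_k$ has at most $6k+1$ links, at most one of them marked. Every loop has at most $12k$ links, at most two of them marked.*

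*ii) If the marked links have weights $\mathbf 1+h$ with $h$ small, then $H_k$ is stable and its gain is*
$$
\Phi_k(h)=1+q_k\mathbf 1^\top h+Q_k(h)+O(\|h\|^3).
$$
*Here $q_k>0$, and the quadratic form $Q_k$ is negative definite on $\{h:\mathbf 1^\top h=0\}$.*

*Proof.* Both claims hold for $k=0$, and we proceed by induction.

As a graph, $H_{k+1}$ is also a single gadget whose two marked links are replaced by copies of $H_k$. A copy can be entered only at its first terminal and left only at its second. Unless it is a loop inside one copy, a loop or a path from $a$ to $b$ therefore follows a loop or path of the gadget, crossing each copy at most once. Such a path crosses at most one copy and has at most six further links. Such a loop crosses at most two copies and has at most four further links. This proves i).

For ii), eliminate the inner nodes of the newest gadgets by Schur complements. This recovers $H_k$, with marked weights given by $F$. The gadgets and $H_k$ are stable, so all walk sums converge and $H_{k+1}$ is stable.

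Write the two entries of $h$ in gadget $j$ as $u_j\pm d_j$, so that $\mathbf 1^\top h=2\cdot\mathbf 1^\top u$. By (6), we have $q_{k+1}=\lambda q_k/2$ and
$$
Q_{k+1}(h)=\lambda^2Q_k(u)+q_k\alpha\|u\|^2-q_k\beta\|d\|^2.
$$
For sufficiently small $\varepsilon_{k+1}$, the sum of the first two terms is negative definite on $\{u:\mathbf 1^\top u=0\}$. Since $\beta>0$, the claim follows. ∎

Proposition 4 describes a local optimum over the marked links. We turn it into a global optimum over all links by placing the nominal network close to instability.

**Theorem 5.** *For every $m\ge2$, there is a strongly connected planar network of treewidth at most three, with all links uncertain and $c_i=w_i>0$, such that:*

*i) problem (1) has a unique minimizer, and its support $T$ has $m$ links;*

*ii) no loop contains three links of $T$;*

*iii) every loop has at most $24\lceil\log_2m\rceil$ links.*

*Proof.* Let $k=\lceil\log_2m\rceil$. Take $H_k$ with marked weights one, and add a return link $b\to a$ of weight one. The resulting graph is strongly connected. Let $T$ consist of any $m$ marked links.

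Let $D(h)>0$ be the determinant of $H_k$. If the return link has weight $t$, the closed graph has determinant $D(h)(1-t\Phi_k(h))$. At $h=0$ this first vanishes at $t=1$, so the closed graph has spectral radius one. For $t=1$ and $h$ supported on $T$, its determinant is
$$
-q\mathbf 1^\top h+P(h)+O(\|h\|^3),\qquad q=D(0)q_k>0.\tag{7}
$$
On $\{h:\mathbf 1^\top h=0\}$, the quadratic form $P$ equals $-D(0)Q_k$ and is positive definite.

Next, replace each link $e\notin T$ by $N$ parallel paths of two links, with weights $x_e/N$ and $1$. Eliminating the middle nodes shows that (7) is unchanged and that the spectral radius is still one. The derivative of the determinant with respect to a relative change of a new link is $1/N$ times the corresponding derivative for $e$. Fix $N$ so that all these derivatives have absolute value at most $q/4$.

Loops of the new graph come from loops of the old one and are at most twice as long. Thus ii) and iii) follow from Proposition 4.

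The inner nodes of the gadget form a subdivided wheel with hub $2$ and rim $4,6,5,7$. Adding $a$, $b$ and an edge $ab$ only adds a path parallel to the edge between $1$ and $7$. This graph is planar and has treewidth three. Planarity and treewidth at most three are preserved under gluing along an edge and deleting edges [11], so our graph has both properties.

Finally, choose nominal weights by lowering the links of $T$ to $1/(1+\eta)$, where $0<\eta\le1$. Irreducibility gives $\rho(W)<1$. Let every link be uncertain with $c_i=w_i$. Then $\delta^*=\eta\mathbf 1_T$ satisfies $\chi(\delta^*)=0$ and costs $m\eta$.

Consider any $\delta\ge0$ with $\mathbf 1^\top\delta\le m\eta$. On $T$, define
$$
h_i=\frac{\delta_i-\eta}{1+\eta},\qquad s=-\mathbf 1^\top h,\qquad h^0=h+\frac sm\mathbf 1.
$$
Then $\mathbf 1^\top h^0=0$, and the budget gives
$$
0\le\sum_{e\notin T}\delta_e\le(1+\eta)s\le2s.
$$
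Relative to the weights at $\delta^*$, the changes of all links form a vector $(h^0,0)+O(s)$ of norm $O(\eta)$. Taylor's formula, (7) and the choice of $N$ yield
$$
\chi(\delta)\ge qs-\frac q4\cdot2s+P(h^0)-O(\eta)\big(s+\|h^0\|^2\big),
$$
with constants independent of $\eta$ and $\delta$. For sufficiently small $\eta$, the right-hand side is positive unless $s=0$ and $h^0=0$, that is, unless $\delta=\delta^*$. This proves i). ∎

## V. CONSEQUENCES FOR COMPUTATION

We always have $\nu(M_S)\le\nu(M)$, with equality if $S$ contains a fragile set. Restrictions on fragile sets therefore reduce the dimension of the problems passed to a global solver.

For example, links on a common loop belong to the same block, or biconnected component, of the underlying undirected multigraph. By Theorem 3, $\nu$ is the largest value of $\nu(M_S)$ as $S$ ranges over the sets of uncertain links of the blocks. Here $M$ is still computed from the whole network. Unlike the decomposition in [2, Proposition 7], this can split a problem with $M>0$.

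### A. Networks in which one loop suffices

The treewidth in Theorem 5 cannot be lowered when $m\ge3$.

**Theorem 6.** *Suppose that the network has treewidth at most two, or that it has no three node-disjoint loops. Then every fragile set is contained in one loop.*

*Proof.* In the second case, an odd cover of the fragile set consists of one loop. A fragile set with one link also lies on a loop by Theorem 3. It remains to prove the following claim: in treewidth at most two, any set $T$ of at least two links that pairwise share loops lies on one loop.

We use induction on the number of nodes and may assume $|T|\ge3$. The hypothesis implies that $T$ contains no self-loop. It also implies that at most one link of $T$ enters, and at most one leaves, any node.

A graph of treewidth at most two has a node $v$ with at most two neighbors [11]. Delete $v$. For each ordered pair $(a,b)$ of distinct neighbors joined by a path $a\to v\to b$, add a new link $a\to b$. The underlying graph is a minor of the old one, so its treewidth is at most two.

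Some link $f\in T$ is not incident with $v$. If $e\in T$ is incident with $v$, then a loop through $e$ and $f$ passes $v$ between two distinct neighbors. Its direction there is determined by $e$. Replace $e$ by the corresponding new link, and let $T'$ be the set obtained after these replacements. Then $|T'|\ge2$.

Any two links of $T'$ share a loop. If at least one is old, we shorten an original loop at $v$. If both are new, they are opposite and form a loop themselves. By induction, one loop contains $T'$.

This loop contains $f$, so it uses at most one new link. If it uses one, expand that link into a path through $v$, using the links of $T$ that it replaced. This is possible because at most one of them enters $v$ and at most one leaves. The resulting loop contains $T$. ∎

When the underlying graph is a tree, loops have at most two links. Combining Theorem 6 with the $2\times2$ formula of [1, Section IV-A] gives
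$$
\nu=\max\Big\{\max_iM_{ii},\ \max_{(i,j)}\frac{M_{ij}M_{ji}-M_{ii}M_{jj}}{2\sqrt{M_{ij}M_{ji}}-M_{ii}-M_{jj}}\Big\}.
$$
The last maximum is over pairs of opposite uncertain links with $\sqrt{M_{ij}M_{ji}}>\max\{M_{ii},M_{jj}\}$. Radial networks therefore need no global solver.

### B. Networks with short loops

We next show that short loops force sparsity, however large the network is. The argument uses Proposition 2 away from the vertices of the cube.

**Proposition 7.** *Let $S$ be a subset of a fragile set with $|S|\ge2$, and let $X\subseteq V$. Suppose that, for all distinct $i,j\in S$, every walk from $b_i$ to $a_j$ contains a node of $X$. Then $|S|\le|X|$.*

*Proof.* Absorb the optimal perturbations outside $S$ into the nominal weights, and keep only $S$ uncertain. The new nominal network is stable, because the absorbed perturbation costs less than the minimum. The set $S$ is fragile in this network, since a cheaper solution or a smaller optimal support would give one in the original network.

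For the new network, split the walks defining $M$ according to whether they meet $X$. Those that avoid $X$ contribute a nonnegative diagonal matrix. Those that meet $X$ contribute a nonnegative matrix of rank at most $|X|$, as is seen by cutting each walk at its first node in $X$. Hence
$$
K=\operatorname{diag}(\theta)+R,\qquad \operatorname{rank}R\le|X|,\qquad 0\le\theta_i\le K_{ii}<1.
$$
The last inequality follows from irreducibility. By Proposition 2, $R$ is nonsingular, so $|S|\le|X|$. ∎

**Theorem 8.** *If every loop has at most $L$ links, then every fragile set has at most $L^{2L^2}$ links. For every $L\ge24$, some such network has a fragile set with $2^{\lfloor L/24\rfloor}$ links.*

*Proof.* The second statement follows from Theorem 5. For the first, let $T$ be fragile with $|T|\ge2$. By Theorem 3, $L\ge2$ and the nodes $a_i$, $i\in T$, are distinct. Let $A$ be the set of these nodes, and put $\ell=(L-1)^2$.

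Every path $P$ between two nodes of $A$ has at most $\ell$ links. Indeed, Theorem 3 gives a return path with at most $L-1$ links. Cut it at its visits to $P$. A piece that moves backward along $P$ closes a loop, so it moves back by at most $L-1$ links. There are at most $L-1$ pieces, and together they move back by the full length of $P$.

Run a depth-first search from a node of $A$, and keep only the nodes of $A$ and their ancestors. The resulting tree contains $A$ and has depth at most $\ell$. Let $X_d$ be its set of nodes of depth at most $d$. For each node of depth $d+1$, select one node of $A$ in its subtree.

The selected nodes lie in different strongly connected components of the network with $X_d$ deleted. Otherwise, by the white-path theorem [12], the first discovered node of a shared component would be a common ancestor of two of them. But all such ancestors are in $X_d$.

Reachability avoiding $X_d$ is thus a partial order on the selected nodes. By Proposition 7, an antichain has at most $|X_d|$ elements. A chain has at most $\ell+1$ elements, because erasing cycles from a walk through the chain leaves a path that still visits each of its components. Partitioning the order by height shows that at most $(\ell+1)|X_d|$ nodes were selected. Therefore $|X_{d+1}|\le(\ell+2)|X_d|$, and
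$$
|T|\le|X_\ell|\le(\ell+2)^\ell\le L^{2L^2}.\qquad∎
$$

For fixed $L$, computing $\nu$ thus reduces to polynomially many problems of bounded dimension.

## VI. OTHER COST FUNCTIONS

Now replace the cost in (1) by $\sum_i\delta_i^p$, where $p>0$, and define *$p$-fragile sets* in the same way. The facts about minimizers in Section II and the constructions (4) and (5) remain valid.

For $m\ge2$, let $\Lambda_p(m)$ be the largest integer such that, in every network, every $p$-fragile set of $m$ links has at least that many links on one loop.

**Theorem 9.** *For every $m\ge2$, there is a number $p_m<1$ such that:*

*i) $\Lambda_p(m)=m$ for $0<p<1/3$;*

*ii) $\Lambda_p(m)\ge1+(1-p)(m-1)$ for $0<p<1$;*

*iii) $\Lambda_p(m)=2$ for $p_m<p\le1$;*

*iv) $\Lambda_p(m)=1$ for $p>1$.*

*Proof.* Let $\delta$ be a minimizer with support $T$ of size $m$, and put $\gamma_i=\delta_i^p$.

*i)* Substitute $y_i=\exp(tg_i)$ in (5). The cost is minimal at $t=0$ for every $g\in\mathbb R^T$. The first derivative gives $\gamma^\top K=\gamma^\top$, and the second gives
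$$
\sum_i\gamma_i\Big(\sum_jK_{ij}g_j^2-(Kg)_i^2\Big)\le p\sum_i\gamma_i\big(g_i-(Kg)_i\big)^2.\tag{8}
$$
Take $g=\mathbf e_j$ and write $\zeta_j=\sum_i\gamma_iK_{ij}^2/\gamma_j$. Then (8) reads $1-\zeta_j\le p(1-2K_{jj}+\zeta_j)$, so
$$
\zeta_j\ge\frac{1-p}{1+p}>\frac12.
$$
The number $\zeta_j$ is an average of the entries in column $j$ of $K$, with weights $\gamma_iK_{ij}/\gamma_j$. Thus every column has an entry above $1/2$. Every row has at most one such entry, so there is a permutation $\sigma$ of $T$ with $K_{i\sigma(i)}>1/2$ for all $i$.

This permutation is a single cycle. To see this, let $g$ be the indicator vector of one of its cycles, and put $s_i=|g_i-(Kg)_i|<1/2$. By (8),
$$
\sum_i\gamma_is_i^2\le\sum_i\gamma_is_i(1-s_i)\le p\sum_i\gamma_is_i^2.
$$
Hence $Kg=g$, and irreducibility gives $g=\mathbf 1$.

It remains to find node-disjoint paths from $b_i$ to $a_{\sigma(i)}$. For $j\in T$, define
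$$
\phi^j=c_jr_j(I-W)^{-1}\mathbf e_{a_j},\qquad \psi^j=\phi^j-\sum_{l\in T\setminus\{j\}}\phi^l,\qquad U_j=\{v:\psi^j_v>0\}.
$$
The sets $U_j$ are disjoint, since all $\phi^j\ge0$. Also $\phi^j_{b_i}=r_iK_{ij}/\delta_i$, so $b_i\in U_{\sigma(i)}$.

Fix $i$, put $j=\sigma(i)$, and let $Z$ be the set of nodes reachable from $b_i$ within $U_j$. At every node other than $a_j$, we have $\psi^j\le W\psi^j$. Links leaving $Z$ end at nodes where $\psi^j\le0$. If $a_j\notin Z$, it follows that $0<\psi^j_Z\le W_Z\psi^j_Z$, contradicting $\rho(W)<1$. Thus $U_j$ contains a path from $b_i$ to $a_j$, possibly a single node. These paths and the links of $T$ form a loop.

*ii)* Split each link $i\in T$ into a fixed link of weight $w_i$ and a parallel link of weight $c_i\delta_i$, which keeps the name $i$. Delete all links of perturbed weight zero. Some strongly connected component has spectral radius one, and by optimality it contains all of $T$. Restrict the network to this component. Then $\delta$ is still a minimizer, and all proper principal minors of $I-W(\delta)$ are positive.

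Give each loop $\Gamma$ the mass $x(\Gamma)\chi^\Gamma>0$. Let $\pi_i>0$ be the total mass of the loops through $i$, and let $\pi_{ij}$ be that of the loops through both $i$ and $j$. By (3),
$$
-\delta_i\partial_i\chi=\pi_i,\qquad \beta_{ij}:=-\delta_i\delta_j\partial_{\{i,j\}}\chi\le\pi_{ij}.
$$
Replace $\gamma_i,\gamma_j$ by $\gamma_i+pt,\gamma_j-pt$, which preserves the cost. The relative changes of $\delta_i$ and $\delta_j$ are
$$
u=\frac t{\gamma_i}+\frac{(1-p)t^2}{2\gamma_i^2}+O(t^3),\qquad
v=-\frac t{\gamma_j}+\frac{(1-p)t^2}{2\gamma_j^2}+O(t^3).
$$
The new value of $\chi$ is $-\pi_iu-\pi_jv-\beta_{ij}uv$, and it must be nonnegative. The first-order term gives $\pi_i/\gamma_i=\pi_j/\gamma_j$. The second-order term then gives
$$
\pi_{ij}\ge\beta_{ij}\ge\frac{1-p}2(\pi_i+\pi_j).
$$
Choose $i\in T$ with $\pi_i$ smallest. Then $\sum_{j\in T\setminus\{i\}}\pi_{ij}/\pi_i\ge(1-p)(m-1)$. The left-hand side is the mass-weighted average number of other links of $T$ on a loop through $i$. Some loop has at least this many, and it corresponds to a loop of the original network.

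*iii)* The lower bound follows from ii) and Theorem 3. For the upper bound, take the network of Theorem 5 and keep only $T$ uncertain. As $p\to1$, the minimizers stay bounded and the costs converge uniformly on bounded sets. The minimizers therefore converge to the unique minimizer $\eta\mathbf 1_T$ for $p=1$. For $p$ sufficiently close to one, they all have support $T$.

*iv)* The reduction in ii) shows, for any $p$, that each link of $T$ lies on a loop. Conversely, take one node with $m$ uncertain self-loops, with $w_i=0$ and $c_i=1$. The constraint is $\sum_i\delta_i=1$. For $p>1$ the unique minimizer is $\mathbf 1/m$, and every loop has one link. ∎

## VII. CONCLUSION

We have determined how much of a fragile set must lie on one feedback loop in a nonnegative network. Any two of its links share a loop, but the set can be arbitrarily large with no three on a loop, already in planar networks of treewidth three. A single loop is guaranteed in treewidth at most two, and in every nonnegative network if the cost exponent is below $1/3$. The loop structure also splits the computation of $\nu$ over the blocks of the network and bounds the support in terms of the longest loop.

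Two quantitative questions remain open. The bounds in Theorem 8 do not match. Also, the largest exponent below which a single loop is always guaranteed lies in $[1/3,1)$, and we have not determined it.
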